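# Verification and Synthesis for Guarded Inconsistency-Aware Knowledge and Action Bases over All ABoxes of Bounded Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

In an inconsistency-aware Knowledge and Action Base (KAB), actions update a Description Logic knowledge base and a repair service resolves the resulting conflicts. The known decidability results fix the initial ABox and bound the number of individuals. We drop both assumptions for *guarded* KABs, which use guarded negation and have no parameters, constants, service calls or functionality assertions. We consider all initial ABoxes of a given tree-depth at once, together with guarded linear-time goals. Under bold repairs, the size of the smallest ABox on which an observable trace can violate the goal is a regular cost function, and every regular cost function arises in this way. Under certain repairs and under consistent query answering, a computable number of individuals always suffices. It follows that verification is decidable, and so is synthesis of finite-state controllers that observe a given finite set of Boolean guarded queries. For controllers that see the repaired ABox itself, synthesis is undecidable even without roles.

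## 1 Introduction

A data-aware process is written once and then runs on data that its designer has not seen. One therefore wants it to be correct for every legal initial instance. Such guarantees are known for processes with a bounded working memory over a read-only database [Deutsch et al., 2009], and for restricted action theories [Zarrieß and Claßen, 2016]. These models do not repair inconsistent data.

Knowledge and Action Bases (KABs) [Bagheri Hariri et al., 2013] combine a Description Logic knowledge base with actions that rewrite its ABox. Calvanese et al. [2013] made them inconsistency-aware in three ways. After each action, one may keep some maximal consistent subset of the ABox (*bold repair*), keep the intersection of these subsets (*certain repair*), or keep everything and use *consistent query answering*. They proved μ-calculus verification decidable for a fixed initial ABox, provided that runs contain boundedly many individuals. They left open how bold and certain repairs are related, and how repairs relate to consistent query answering. Later work compiled repairs into standard KABs by means of parametric actions [Calvanese et al., 2015], and treated generic systems with a bound on each state [Calvanese et al., 2018]. Decidability in this line of work still rests on a bound on the data.

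Without such a bound, the repair service makes unboundedly many independent choices at every step, and their effects persist. We show that this can be handled for *guarded* KABs. Their actions are bulk updates built from unions of conjunctive queries and guarded negation. They have no parameters, constants, service calls or functionality assertions. The initial ABox may have any size, but its tree-depth is bounded, as in hierarchies of customers, orders and items. Goals are guarded first-order linear-time formulas. This setting is incomparable with that of Calvanese et al. [2013], and in it we prove the following.

1. **Bold repairs amount exactly to bounded counters.** The least size of an ABox on which a trace can violate the goal is computed, up to the usual equivalence of cost functions, by a B-automaton. Every B-automaton occurs. Certain repairs and consistent query answering yield only finite automata. This answers both open questions for the class considered.
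2. **Verification and synthesis are decidable for all these ABoxes at once**, when the controller observes a given finite set of Boolean guarded queries. We can decide whether one finite-state controller works for every ABox, and whether every ABox has a controller of its own.
3. **Synthesis is undecidable if the controller sees the repairs.** This holds without roles, for goals with one variable and no equality.

The main tool is a closure theorem for the regular cost functions of Colcombet [2009; 2013]: they are closed under unions of boundedly many behaviors. It lets us remove one level of the data hierarchy at a time.

The closest earlier work is on parameterized systems. Bertrand et al. [2019] decide whether a controller can drive every finite population of identical agents to a target state. Their populations are flat and their goal is reachability. Colcombet et al. [2021] use cost functions for a stochastic variant. Aminof et al. [2015] describe by a B-automaton the executions of one process in a flat timed network. Hodkinson et al. [2000] decide finite-domain satisfiability for monodic temporal logics, which cannot state that a binary fact persists. Parameterized synthesis over data words is undecidable when both players act on individual processes and the logic can count them [Bérard et al., 2020]. In our undecidability result only one player acts on individuals, and the logic cannot count.

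Complete proofs follow the references.

## 2 Preliminaries

### 2.1 DL-Lite Knowledge Bases and Repairs

We fix a finite signature of concept and role names. A TBox $T$ is a finite set of positive and negative concept and role inclusions of *DL-Lite*$_\mathcal{R}$ [Calvanese et al., 2007]. An ABox $A$ is a finite set of facts, and $\mathrm{adom}(A)$ is its set of individuals. In a union of conjunctive queries (UCQ) $q$, every disjunct contains all free variables. We write $[q]$ for $q$ evaluated under certain answers.

We use two standard properties. First, every UCQ $q$ has a computable rewriting $\mathit{rew}(q)$. This is a UCQ, possibly with equalities, whose answers over a $T$-consistent ABox read as a database are the certain answers to $q$. For a role or inverse role $R$, $\mathit{rew}(R(x,y))$ is a disjunction of role atoms on $x,y$. Second, a computable Boolean UCQ $q_\bot$ holds in $A$ iff $A$ is $T$-inconsistent.

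A *b-repair* of $A$ is a maximal $T$-consistent subset of $A$. The *c-repair* is the intersection of the b-repairs. A *consistent answer* is a certain answer over every b-repair.

### 2.2 Regular Cost Functions

A *B-automaton* $\mathcal A$ is a nondeterministic finite automaton with counters. Each transition increments, resets or ignores each counter. The *value* of a path is the supremum of the number of increments of a counter in a stretch without a reset of that counter. Acceptance is by final states on finite words and by Büchi transitions on infinite words. We write $[\![\mathcal A]\!](w)$ for the least value of an accepting run on $w$, with $\min\emptyset=\infty$.

Two functions into $\mathbb N\cup\{\infty\}$ are *equivalent*, written $f\approx g$, if they are bounded on the same sets of words. In particular, they are finite on the same words. A function is *regular* if it is equivalent to some $[\![\mathcal A]\!]$.

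The usual automata constructions show that regular functions are effectively closed under min, max, and composition with letter-to-letter maps. They are also closed under *projection*, that is, taking the minimum over all preimages under such a map. The function that is $0$ on a regular or ω-regular language and $\infty$ elsewhere is regular.

*Cost MSO* extends monadic second-order logic (MSO) by atoms $|Z|\le N$, which must occur positively. A sentence maps a word to the least $N$ for which it holds. A B-automaton is *hierarchical* if its counters are ordered, and incrementing or resetting one resets all smaller ones. We use three published results.

**Fact 2.1** [Colcombet, 2009; 2013]. *On finite words, cost MSO, B-automata and hierarchical B-automata effectively define the same functions up to $\approx$.*

**Fact 2.2** [Büchi and Landweber, 1969]. *In a game where two players alternately choose letters and the winning condition is ω-regular, one player has a finite-state winning strategy. The winner and the strategy are computable.*

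**Fact 2.3** [Colcombet and Löding, 2008; Bojańczyk, 2015, Proposition 2.4]. *Let $\mathcal H$ be a hierarchical B-automaton on finite words. For every $m$ there are $m'$ and a way of choosing, from $a_1\cdots a_i$ alone, a set $\Delta_i$ of transitions on $a_i$, with the following property. Every run from an initial state through $\Delta_1\cdots\Delta_i$ has value at most $m'$, and one of these runs is accepting whenever $[\![\mathcal H]\!](a_1\cdots a_i)\le m$.*

## 3 Guarded KABs over Unbounded Data

**Queries and goals.** We use a temporal version of guarded negation [Bárány et al., 2015]. *Guarded formulas* contain no constants and are given by

$$\Phi ::= [q]\mid\gamma\mid\Phi\wedge\Phi\mid\Phi\vee\Phi\mid\exists x.\Phi\mid\lambda(\Phi_1,\dots,\Phi_k)\mid[R(x,y)]\wedge\lambda(\Phi_1,\dots,\Phi_k).$$

Here $\gamma$ is an action name and $\lambda$ is any propositional LTL formula, possibly with negation. In the first form with $\lambda$, the $\Phi_i$ have at most one free variable altogether. In the second, they have no free variables other than $x,y$. We write $\bigcirc$, $\mathsf F$ and $\mathsf G$ for next, eventually and always. A *guarded query* has no action names or temporal operators. A *goal* is a closed guarded formula.

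**Actions.** A *guarded KAB* is a pair $\mathcal K=(T,\Gamma)$, where $\Gamma$ is a finite nonempty set of actions. We leave the initial ABox and the process unspecified. An action is a finite set of effects $Q\rightsquigarrow A'$, where $Q$ is a guarded query and $A'$ is a set of atoms over the free variables of $Q$. If $A'$ has a role atom on two distinct variables $x,y$, then $Q$ must have a top-level conjunct $[R(x,y)]$.

The ABox $\mathrm{do}(A,\gamma)$ consists of the instances of each $A'$ under the answers to the corresponding $Q$ in $\mathrm{adom}(A)$. As usual in KABs, a fact disappears unless some effect reproduces it.

**Execution semantics.** A *b-run* from a $T$-consistent ABox $A_0$ is a sequence $A_0\gamma_0A_1\gamma_1\cdots$ in which $A_{i+1}$ is a b-repair of $\mathrm{do}(A_i,\gamma_i)$. In a *c-run*, $A_{i+1}$ is the c-repair. In an inconsistency-tolerant run, or *it-run*, $A_{i+1}=\mathrm{do}(A_i,\gamma_i)$, and every $[q]$ is evaluated under consistent answers.

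At time $i$, the atom $[q]$ is evaluated on $A_i$, the atom $\gamma$ means $\gamma_i=\gamma$, and quantifiers range over $\mathrm{adom}(A_i)$. A variable keeps its value across time. A run satisfies a goal if the goal holds at time $0$.

**Depth.** A finite forest $\mathcal F$ *supports* $A$ if every individual of $A$ is a node of $\mathcal F$, and the arguments of every role fact are *comparable*, meaning that they lie on one branch. The *depth* of $A$ is the least height, counted in nodes, of a supporting forest. This is the tree-depth of the Gaifman graph of $A$. By the condition on effects, a forest that supports $A_0$ supports every ABox of a run from $A_0$. Without roles, all ABoxes have depth at most 1.

**Controllers.** An *instance* consists of a guarded KAB, a depth bound $d$, a finite set $\Omega$ of Boolean guarded queries, and a goal $\Phi$. An ABox is *legal* if it is $T$-consistent and has depth at most $d$.

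Let $\Sigma=2^\Omega\times\Gamma$. The *trace* of a run is $(o_0,\gamma_0)(o_1,\gamma_1)\cdots\in\Sigma^\omega$, where $o_i$ is the set of queries in $\Omega$ that hold in $A_i$. A *controller* is a function $\tau:\Sigma^*\times2^\Omega\to\Gamma$. Its *outcomes* are the words in $\Sigma^\omega$ whose actions are the ones it prescribes. It *wins from* $A$ if every run from $A$ whose trace is an outcome of $\tau$ satisfies $\Phi$.

For $\Omega=\emptyset$ a controller is an action sequence. Under bold repairs, winning then says that $\Phi$ holds for every sequence of repairs, which is consistent query answering applied to whole runs. Guarded preconditions on the initial ABox can be written into the goal. So can condition-action rules, using formulas $\mathsf G(\gamma\to Q)$.

**Example 3.1.** This example adapts a gadget of Bertrand et al. [2019]. Orders are linked to their items by a role $\mathit{has}$, which every action copies. Two sources disagree on whether an item is domestic or international, and $T=\{\mathit{Dom}\sqsubseteq\neg\mathit{Intl}\}$. The actions are

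- $\mathit{classify}$: $[\mathit{Open}(x)]\rightsquigarrow\{\mathit{Open}(x),\mathit{Dom}(x),\mathit{Intl}(x)\}$;
- $\mathit{ship}_C$, for $C\in\{\mathit{Dom},\mathit{Intl}\}$: $[\mathit{Open}(x)]\wedge\neg[C(x)]\rightsquigarrow\{\mathit{Open}(x)\}$.

The goal is $\forall y.\,\mathsf F\,\neg[\exists x.\,\mathit{has}(y,x)\wedge\mathit{Open}(x)]$. Under bold repairs, a controller that observes $[\exists x.\mathit{Dom}(x)]$ wins from every ABox: it alternates between classifying and shipping a nonempty class. The repair service can delay the goal for as many rounds as there are open items, but not forever. An abstraction that records only which concepts are inhabited misses this. ∎

## 4 Repair Semantics and Bounded Counters

For a semantics $x\in\{b,c,\mathit{it}\}$ and a word $w\in\Sigma^\omega$, define

$$\mathrm{cost}_x(w)=\min\{\,|\mathrm{adom}(A)| : A\text{ is legal and some $x$-run from $A$ with trace $w$ violates }\Phi\,\}.$$

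A controller wins from all legal ABoxes iff all its outcomes have infinite cost.

### 4.1 Bold Repairs

**Theorem 4.1.**

1. *From a guarded KAB, a depth bound, a finite set of Boolean guarded queries and a guarded goal, one can compute a B-automaton $\mathcal A$ with $[\![\mathcal A]\!]\approx\mathrm{cost}_b$.*
2. *For every B-automaton $\mathcal A$ on infinite words, there is an instance with $\mathrm{cost}_b=\max(1,[\![\mathcal A]\!])$. It has no roles and no observations, and its TBox consists of disjointness assertions.*

For the first part, we arrange the individuals in a supporting forest. Guarded formulas cannot count siblings. At each moment, a node therefore depends on its children only through the set of properties that at least one child has. The difficulty is that this sequence of sets must be produced by a bounded number of children, each following a single infinite history. The next theorem handles this.

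Let $E$ be a finite set, and write words over $\Sigma\times2^E$ as pairs $(u,X)$. For a function $g$ on such words, let $g^\cup(u,X)$ be the least $n$ such that $X$ is the positionwise union of at most $n$ words $X^j$ with $g(u,X^j)\le n$. The empty union is allowed.

**Theorem 4.2.** *On finite and on infinite words, if $g$ is regular then $g^\cup$ is effectively regular.*

The proof orders the positions that must be covered, so that each chain can be covered by a single run of small value. Dilworth's theorem then replaces the number of runs by the size of antichains, which cost MSO can express.

### 4.2 Certain Repairs and Consistent Query Answering

**Theorem 4.3.** *For every instance (guarded, with a depth bound) and $x\in\{c,\mathit{it}\}$, one can compute a number $n_0$ with the following property. Every legal ABox has a legal subset with at most $n_0$ individuals such that, for every action sequence, the two $x$-runs have the same trace and agree on the goal.*

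*Hence every finite value of $\mathrm{cost}_x$ is at most $n_0$, and the words of finite cost form an effectively ω-regular language.*

The words of finite $\mathrm{cost}_b$, in contrast, can form any ωB-regular language [Bojańczyk and Colcombet, 2006]. An example that is not ω-regular is the set of words $a^{n_1}ba^{n_2}b\cdots$ with $\sup n_i<\infty$. So, for guarded KABs of bounded depth, bold repairs define strictly more sets of violating traces than the other two semantics. The reason is that a bold repair can treat indistinguishable individuals differently.

## 5 Verification and Synthesis Under Bold Repairs

**Theorem 5.1.** *Given a guarded KAB, a depth bound, a finite set $\Omega$ of Boolean guarded queries and a guarded goal, the following problems are decidable under bold repairs.*

1. *Do all runs from all legal ABoxes satisfy the goal?*
2. *Is there one finite-state controller observing $\Omega$ that wins from every legal ABox? If so, it can be computed.*
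3. *Does every legal ABox have some controller observing $\Omega$ that wins from it?*

Problems 2 and 3 differ. Apply Theorem 4.1(2) to the function that maps $a^nb\cdots$ to $n$ and $a^\omega$ to $0$. Each ABox has a winning controller, which waits long enough and then plays $b$. No controller wins from all of them.

For problems 1 and 2, bounded counters can be replaced by a fairness condition. For problem 3, we divide the ABoxes into finitely many families in which adding data only helps the repair service, and we solve one cost game per family.

Under the other two semantics, Theorem 4.3 reduces all three problems to finitely many finite-state systems.

## 6 Limits of Decidability

An *informed controller* chooses $\gamma_i$ as a function of $A_0\gamma_0\cdots A_i$, so it sees which repair was applied. Since it also sees $A_0$, one informed controller wins from all ABoxes iff each ABox has its own.

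**Theorem 6.1.** *Under bold repairs, it is undecidable whether an informed controller wins from every $T$-consistent ABox. This holds for guarded KABs with no roles, three actions and a TBox of disjointness assertions, and for guarded goals with one variable.*

We reduce from Post's correspondence problem. The repair service repeatedly spells out both sides of a purported solution, assigning a group of individuals to each letter. The controller has two tests, each of which matters only if it is used infinitely often. One forces the service to respect an order on the individuals chosen by the controller. The other forces the letter attached to each place in this order to stabilize. Comparing unbounded sequences by conditions in the limit is an idea also found in Bojańczyk et al. [2016].

The depth bound and the ban on functionality are both needed for Theorem 5.1.

**Theorem 6.2.** *Problem 1 of Theorem 5.1 becomes undecidable if one functionality assertion is allowed, even for $d=2$. It also becomes undecidable if the depth bound is removed.*

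## 7 Conclusion

For guarded KABs over ABoxes of bounded depth, linear-time verification and observation-based finite-state synthesis need no bound on the number of individuals. In this class, bold repairs differ from certain repairs and consistent query answering exactly by the power of bounded counters. Revealing the repairs to the controller makes synthesis undecidable.

Our procedures are non-elementary, and we have not determined the exact complexity. Action parameters and service calls are not covered. Theorem 6.1 uses goals that depend on the whole infinite run, and we leave open whether informed synthesis is decidable for reachability goals at depth two or more.

## A Bounded Unions

A finite path of a B-automaton is *balanced* if it resets every counter that it increments. A segment of a run that begins and ends with the same counter contents is balanced.

**Lemma A.1.** *Consider a finite or infinite concatenation of paths of value at most $N$. If all of them are balanced, except possibly the first and the last, then the concatenation has value at most $2N$.*

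*Proof.* Take a finite stretch without a reset of counter $c$. The pieces strictly between the first and the last piece that it meets are balanced and do not reset $c$. So they do not increment $c$. The other two pieces contribute at most $N$ increments each. ∎

### A.1 Proof of Theorem 4.2

Since $g\approx g'$ implies $g^\cup\approx g'^\cup$, we may assume $g=[\![\mathcal A]\!]$. Let $\mathcal A$ have state set $V$, transition set $\Delta$ and $\kappa$ counters.

**Finite words.** Fix $(u,X)$. A run is *admissible* if it is accepting and reads some $(u,X')$ with $X'\subseteq X$ positionwise. For a bound $N$ and a transition $\delta$, call positions $i<j$ *$\delta$-linked* if some admissible run of value at most $N$ takes $\delta$ at both $i$ and $j$, and its transitions $i,\dots,j-1$ form a balanced path.

Let $\theta(N)$ state that there are sets of positions $Y_\delta$, for $\delta\in\Delta$, such that:

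- (a) whenever $e\in X_i$, we have $i\in Y_\delta$ for some $\delta$ whose label contains $e$;
- (b) for each $i\in Y_\delta$, some admissible run of value at most $N$ takes $\delta$ at $i$;
- (c) every $Z\subseteq Y_\delta$ satisfies $|Z|\le N$ or contains two $\delta$-linked positions.

A run has value at most $N$ iff every set of increments of one counter, with no reset of that counter between them, has size at most $N$. So $N$ occurs only positively, and $\theta$ is a sentence of cost MSO. By Fact 2.1, it suffices to show that its function is equivalent to $g^\cup$.

Suppose that $g^\cup(u,X)\le n$, and choose at most $n$ witnessing runs. Let $Y_\delta$ contain the positions where one of them takes $\delta$, and put $N=n(n+1)^\kappa$. Then (a) and (b) hold. Among more than $N$ positions of $Y_\delta$, there are two at which the same run takes $\delta$ with the same counter contents. They are $\delta$-linked, so (c) holds.

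Conversely, suppose $\theta(N)$. Order $Y_\delta$ by the transitive closure of being $\delta$-linked. By (c), every antichain has at most $N$ elements. By Dilworth's theorem [1950], $Y_\delta$ is a union of at most $N$ chains.

We claim that each chain is covered by one admissible run of value at most $2N$ that takes $\delta$ at all its positions. For a singleton, use (b). A longer chain extends to a sequence $i_1<\dots<i_m$ in which consecutive positions are linked, say by runs $\rho_1,\dots,\rho_{m-1}$. Concatenate

- the part of $\rho_1$ before $i_1$,
- transitions $i_k,\dots,i_{k+1}-1$ of $\rho_k$, for $k=1,\dots,m-1$, and
- the part of $\rho_{m-1}$ from $i_m$ on.

Every junction is at the source state of $\delta$. The result is therefore an admissible run that takes $\delta$ at each $i_k$. Its value is at most $2N$ by Lemma A.1, which proves the claim.

By (a), the words read by these runs have union $X$. Thus $g^\cup(u,X)\le(|\Delta|+2)N$.

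**Infinite words.** A *$q$-stem* is a finite path from an initial state to $q$. A *$q$-loop* is a balanced path from $q$ to $q$ that contains a Büchi transition.

For $S\subseteq V$ and a finite word $(u,X)$, let $p_S(u,X)$ be the least $n$ for which there is a family of at most $n$ paths of value at most $n$ such that:

- the paths read words $(u,X^j)$ with $\bigcup_jX^j=X$;
- each path is a $q$-stem for some $q\in S$, and each $q\in S$ occurs.

Define $l_S$ in the same way with loops.

These functions are regular. Indeed, the $q$-stems, or the $q$-loops, are the accepting runs of a B-automaton that checks the side conditions in its finite control. If $g_q$ is its function, then $p_S$, respectively $l_S$, is equivalent to

$$\max\Big((\min_{q\in S}g_q)^\cup(u,X),\ \max_{q\in S}\min_{X'\subseteq X}g_q(u,X')\Big),$$

which is regular by the finite case.

For an infinite word $w$, let $h(w)$ be the minimum of

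$$\max\big(p_S(w_0),\ \sup_{i\ge1}l_S(w_i)\big)$$

over all $S$ and all factorizations $w=w_0w_1\cdots$ into nonempty finite words. This function is regular. An automaton guesses $S$ and runs the finite-word automata one after another. The last transition of each factor is a Büchi transition and resets all counters, which changes the value of that factor by at most 1. It remains to show $h\approx g^\cup$.

Suppose that at most $n$ accepting runs of value at most $n$ witness $g^\cup(w)\le n$. They have finitely many joint configurations of states and counter contents, so one configuration recurs infinitely often. Cut $w$ at occurrences of it, far enough apart that every run takes a Büchi transition between consecutive cuts. Let $S$ be the set of states in this configuration. This shows $h(w)\le n$.

Suppose that $h(w)\le n$. For each factor and each $q\in S$, list the paths belonging to $q$ in a list of length exactly $n$, with repetitions if needed. For each $q$ and $j\le n$, concatenate the $j$-th paths of these lists. This gives an accepting run, of value at most $2n$ by Lemma A.1. Every path is used, so $g^\cup(w)\le(|V|+2)n$. ∎

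## B KABs Under Bold Repairs

We add to each forest $\mathcal F$ of height at most $d$ an auxiliary root at depth $0$. For a node $v$ of depth $k$, let $v_0,\dots,v_k=v$ be its branch.

An *atom of level $k$* is a concept or role atom over variables $z_1,\dots,z_k$ that contains $z_k$. At $v$, we read $z_j$ as $v_j$. Every fact of a supported ABox is then an atom at exactly one node, namely its deepest argument. So supported ABoxes are the same as labelings of the nodes by sets of atoms.

An *$\mathcal F$-history* is any infinite sequence of pairs $(A_i,a_i)$, where $A_i$ is supported by $\mathcal F$ and $a_i\in\Sigma$. *Layered formulas of level $k$* are evaluated at a time and a node of depth $k$. They are built with the LTL connectives from:

- the letters of $\Sigma$ if $k=0$, and the atoms of level $k$ if $k\ge1$;
- $\uparrow\!\varphi$, for $k\ge1$ and $\varphi$ of level $k-1$, meaning that $\varphi$ holds at the parent;
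- $\Diamond\varphi$, for $k<d$ and $\varphi$ of level $k+1$, meaning that $\varphi$ holds at some child.

For $\varphi$ of level $0$, let $f_\varphi(w)$ be the least $|\mathcal F|$ such that some $\mathcal F$-history with letter sequence $w$ satisfies $\varphi$ at the root at time $0$.

**Lemma B.1.** *The function $f_\varphi$ is effectively regular.*

*Proof.* Let $\mathit{Sub}_k$ contain the subformulas of $\varphi$ of level $k$ and all atoms of level $k$. A *$k$-annotation* is an infinite word over $\Sigma\times2^{\mathit{Sub}_0}\times\dots\times2^{\mathit{Sub}_k}$. It is *coherent* if its last component evaluates letters, $\uparrow$-formulas and LTL connectives correctly, with atoms and $\Diamond$-formulas treated as propositions. Coherence is an ω-regular property.

A *$k$-tree* is a finite tree with its root at depth $k$ and no node below depth $d$, annotated as follows. Each node of depth $j$ has a coherent $j$-annotation that extends the annotation of its parent, if it has one. For $\Diamond\psi\in\mathit{Sub}_j$, the node has $\Diamond\psi$ at time $i$ iff some child has $\psi$ at time $i$. Let $f_k(u)$ be the least size of a $k$-tree with root annotation $u$.

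The atoms in a $0$-tree define a history. By induction on subformulas, the annotations are exactly the truth values in this history. Conversely, every history gives a $0$-tree. Hence $f_\varphi(w)+1$ is the minimum of $f_0(u)$ over the annotations $u$ that have letter sequence $w$ and contain $\varphi$ at time $0$. It suffices to show that $f_0$ is regular.

The function $f_d$ is $1$ on coherent annotations and $\infty$ elsewhere. Suppose that $f_{k+1}$ is regular. Put $E=\{\psi:\Diamond\psi\in\mathit{Sub}_k\}$. Let $g(u,X)$ be the minimum of $f_{k+1}(u')$ over the extensions $u'$ of $u$ whose last component meets $E$ in $X_i$ at each time $i$. This is a projection of $f_{k+1}$, so it is regular.

Let $X(u)_i$ be the set of those $\psi\in E$ for which $u$ has $\Diamond\psi$ at time $i$. For coherent $u$, put $n=g^\cup(u,X(u))$. A $k$-tree consists of its root and a family of $(k+1)$-trees whose sets have union $X(u)$. Therefore

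$$n\le f_k(u)\le1+n^2.$$

For incoherent $u$ we have $f_k(u)=\infty$. So $f_k$ is regular by Theorem 4.2. ∎

We now evaluate first-order temporal formulas on $\mathcal F$-histories, reading each ABox as a database and letting variables range over $\mathcal F$. Call such a formula $\psi(\bar x)$ *local* if it holds only on tuples of pairwise comparable nodes. Call it *layerable* if, for every $k\le d$ and every $h:\bar x\to\{1,\dots,k\}$, one can compute a layered formula $\psi^h$ of level $k$ that holds at $v$ exactly when $\psi$ holds under $x\mapsto v_{h(x)}$.

**Lemma B.2.**

1. *Atoms, equalities and letters are local and layerable.*
2. *LTL combinations of layerable formulas are layerable.*
3. *Formulas built from local layerable formulas by $\wedge$, $\vee$ and $\exists$ are layerable.*

*Proof.* Atoms and letters are translated using $\uparrow$. An equality $x=y$ becomes true or false according to whether $h(x)=h(y)$. Item 2 is immediate.

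For item 3, by distributing disjunctions it suffices to treat $\psi=\exists\bar y.\,\psi_1\wedge\dots\wedge\psi_m$, with each $\psi_j$ local and layerable. A *pattern* is a finite tree of depth at most $d$, with a distinguished path $p_0,\dots,p_k$ from its root and a map $g$ from $\bar x\bar y$ to its non-root nodes, such that:

- $g(x)=p_{h(x)}$ for $x\in\bar x$;
- every node is on the distinguished path or on the branch of some $g(y)$;
- $g$ maps the free variables of each $\psi_j$ to pairwise comparable nodes.

There are finitely many patterns. In each, attach $\psi_j^{h_j}$ to the deepest image of a free variable of $\psi_j$, or to the root if $\psi_j$ is closed. Here $h_j(x)$ is the depth of $g(x)$. Let $\chi_p$ be the conjunction of the formulas attached to $p$ and of $\Diamond\chi_{p'}$ for all children $p'$ of $p$ off the distinguished path. Let $\psi^h$ be the disjunction, over all patterns, of $\bigwedge_{j=0}^k\uparrow^{k-j}\chi_{p_j}$.

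If a disjunct holds at $v$, there is a map $e$ from the pattern into the forest that preserves the root and the parent relation, sends $p_j$ to $v_j$, and makes all attached formulas true. The map need not be injective, but it sends branches to branches. So $e\circ g$ satisfies every $\psi_j$.

Conversely, the branches of a satisfying assignment, together with the branch of $v$, form a pattern, because the $\psi_j$ are local. Its disjunct holds at $v$. ∎

### B.1 Proof of Theorem 4.1

**Part 1.** In a guarded formula, replace $[q]$ by $\mathit{rew}(q)$ and each action name by a disjunction of letters. Relativize the quantifiers to the active domain, which is definable by a UCQ. On histories of consistent ABoxes this preserves the meaning.

By induction and Lemma B.2, the result is built from local layerable formulas by $\wedge$, $\vee$ and $\exists$. Indeed, each subformula formed with $\lambda$ is local, since it has at most one free variable or includes a role guard.

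For a concept or role name $P$, let $\mathit{add}_P(\bar x)$ say that the current action produces $P(\bar x)$. It is the disjunction of the formulas

$$\gamma\wedge\exists\bar y.\,(\bar y\subseteq\mathrm{adom}\wedge Q(\bar y)\wedge\bar x=\bar y'),$$

over all actions $\gamma$, effects $Q(\bar y)\rightsquigarrow A'$ of $\gamma$, and atoms $P(\bar y')\in A'$.

Let $\mathit{clash}_P(\bar x)$ be obtained from $q_\bot$ by replacing each atom $P(\bar u)$ by $P(\bar u)\vee\bar u=\bar x$. It says that the current ABox together with $P(\bar x)$ is inconsistent. Both formulas are layerable.

A consistent ABox $B$ is a b-repair of $A$ iff it consists exactly of those facts $\alpha\in A$ for which $B\cup\{\alpha\}$ is consistent. So a history is a b-run together with its trace iff the following hold at all times: $q_\bot$ is false, the letter gives the correct truth values for $\Omega$, and for all $P$ and $\bar x$,

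$$\bigcirc P(\bar x)\ \leftrightarrow\ \mathit{add}_P(\bar x)\wedge\neg\bigcirc\mathit{clash}_P(\bar x).$$

Both sides are false on incomparable pairs, by the condition on effects. It therefore suffices to require the translations of this equivalence at every node and for every $h$. Nesting $\neg\Diamond\neg$ expresses this at the root.

Let $\beta$ be the conjunction of these requirements with the translation of $\neg\Phi$. A legal ABox is supported by a forest of height at most $d$ whose nodes are exactly its individuals, since other nodes can be deleted while keeping the ancestor order. Hence $\mathrm{cost}_b=f_\beta$, and Lemma B.1 applies.

**Part 2.** A *choice KAB* has concept names $U$, $B_j$ and $\bar B_j$ for finitely many $j$, and the assertions $B_j\sqsubseteq\neg\bar B_j$. Each of its actions has the single effect

$$[U(x)]\rightsquigarrow\{U(x)\}\cup\{B_j(x),\bar B_j(x):\text{all }j\}.$$

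Along a b-run the set $U$ is fixed, and at every time $i\ge1$ the repair service chooses arbitrary subsets $B_j\subseteq U$. If $U\ne\emptyset$, the service can *announce* a symbol from a finite set, by making exactly one of the corresponding sets nonempty.

Given $\mathcal A$, take a choice KAB with one action per letter, and identify $\Sigma$ with the alphabet of $\mathcal A$. The goal is $\neg\Psi$, where $\Psi$ states:

- $U$ is nonempty;
- the symbols announced at times $1,2,\dots$ are transitions forming an accepting run on $\gamma_0\gamma_1\cdots$;
- for each counter $c$, a set $B_c$ is empty at time $0$, and at each step it grows strictly, becomes empty or stays the same, according as the announced transition increments, resets or ignores $c$.

Strict growth is expressed by $\forall x.([B_c(x)]\to\bigcirc[B_c(x)])\wedge\exists x.(\neg[B_c(x)]\wedge\bigcirc[B_c(x)])$. So $\Psi$ is guarded. An accepting run of $\mathcal A$ can be realized iff $U\neq\emptyset$ and its value is at most $|U|$. This gives the stated cost. ∎

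## C Certain Repairs and Consistent Query Answering

### C.1 Proof of Theorem 4.3

View an ABox as a labeled forest, as in Appendix B. A set of facts is a tuple of sets of nodes, so MSO can quantify over b-repairs. For either semantics, there are therefore finitely many MSO formulas defining the active domain, the answers to the UCQs in $\Phi$, the observations, and the label of a node after each action. Let $r$ bound their quantifier rank. Let $k\ge1$ bound their number of free variables and the number of variables in $\Phi$.

We use a standard property of MSO (cf. [Gajarský and Hliněný, 2015]). From $r$, $k$ and the set of labels, one can compute $t$ such that the following holds. If a node has more than $t$ isomorphic child subtrees that contain none of the at most $k$ parameters, then deleting one of them preserves all formulas of rank $r$. This follows by induction on $r$ in the Ehrenfeucht–Fraïssé game. After one move the copies fall into boundedly many types of rank $r-1$, and one type still occurs often enough.

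Suppose that in the initial ABox some node has more than $t+k$ isomorphic child subtrees. Delete one of them, $D$, and fix an action sequence. We show by induction on time that:

- swapping two of the copies is an automorphism of the current labeled forest;
- the run from the smaller ABox is the restriction of the original run.

The first claim persists because the next labeling is MSO-definable from the current one. For the second, any $k$ nodes outside $D$ leave more than $t$ copies untouched, including $D$. So all our MSO formulas agree on such nodes in the two forests. In particular the next labels agree, and so do the observations.

By induction on subformulas of $\Phi$, the two runs also agree on each subformula under assignments that avoid $D$. The only nontrivial case is an existential witness inside $D$. We move it out by swapping $D$ with a copy that contains no assigned node.

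Repeat the deletion as long as possible. The result is a subset of the original ABox, hence legal. Each node now has at most $t+k$ child subtrees of each isomorphism type. Induction on the height gives a computable bound $n_0$ on the size.

Up to renaming, there are finitely many ABoxes with at most $n_0$ individuals. Each generates a finite transition system, on which $\Phi$ expands to a propositional LTL formula. So the violating traces form an effectively ω-regular language. ∎

## D Verification and Synthesis

In the *trace game*, the environment chooses $o_0$, the controller chooses $\gamma_0$, the environment chooses $o_1$, and so on. We need the following lemma. It belongs to the theory of cost games (cf. [Colcombet and Göller, 2016]), and we do not claim it as new. To rely only on the facts of Section 2, we derive it here, using a construction in the style of Safra [1988] and the game argument of Bojańczyk [2015].

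**Lemma D.1.** *Given a B-automaton $\mathcal A$ on $\Sigma^\omega$, it is decidable whether there is an $n$ such that the environment can force $[\![\mathcal A]\!](w)\le n$.*

*Proof.* We may assume that every Büchi transition resets all counters. To arrange this, let the automaton guess a factorization of its run into a prefix and balanced segments that each contain a Büchi transition. The last transitions of the factors become the new Büchi transitions and reset all counters. Every accepting run of finite value has such a factorization, because some counter contents recur. By Lemma A.1, the function is unchanged up to $\approx$. Let $V$ be the state set.

A *track* is a sequence of symbols *restart*, *mark* and *wait*, written alongside the input. It is *live* if it has finitely many restarts and infinitely many marks. A path *respects* a track if it takes a Büchi transition between any two consecutive marks that come after all restarts.

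**Claim.** For every $n$ there are $N$ and an online procedure writing $2^{|V|}-1$ tracks, with the following property. If $[\![\mathcal A]\!](w)\le n$, then some track is live and is respected by a run on $w$ of value at most $N$.

To prove the claim, we define procedures $P(k,m)$ that use $2^k-1$ tracks. From some time on, $P(k,m)$ receives online sets $D_t\subseteq V$ of size at most $k$. A *$D$-path* reads a part of $w$ and is in $D_t$ at each time $t$ that it spans. We establish:

> (∗) Suppose that the call is never interrupted, and that some $D$-path of value at most $m$ takes infinitely many Büchi transitions. Then one of the tracks of the call is live and is respected by an infinite $D$-path of value at most $2^{k+2}m$.

For $k=0$ this is vacuous. For $k>0$, the procedure works in phases. Tracks receive *restart* whenever a call or phase using them begins, and whenever they are idle.

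Consider a phase beginning at time $s$. Let $B_t$ and $X_t$ be the sets of states reached at time $t$ by $D$-paths that start at time $s$ and have value at most $m$ and $2m$, respectively. If $B_t=\emptyset$, the phase ends and a new one begins at time $t+1$. During the phase, the procedure does three things.

1. It runs $P(k-1,m)$ on the sets $D_t\setminus B_t$, which have size at most $k-1$.
2. On one track of its own, it marks times $s_1<s_2<\cdots$, defined as follows. Put $s_0=s$. For $t>s_j$, let $Y_t$ be the set of states reached at time $t$ by $D$-paths of value at most $2m$ that start in $X_{s_j}$ at time $s_j$ and take a Büchi transition. Let $s_{j+1}$ be the first $t>s_j$ such that every $D$-path of value at most $2m$ from time $s$ to time $t$ is in $Y_u$ at some time $u\in(s_j,t]$.
3. Strictly between $s_j$ and $s_{j+1}$, or forever if $s_{j+1}$ does not exist, it runs a fresh call of $P(k-1,2m)$ on the sets $Y_t$. At those times some $D$-path ends outside $Y_t$, so $|Y_t|\le k-1$.

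Let $\pi$ be the path assumed in (∗). A phase beginning after the start of $\pi$ never ends, so there is a last phase. If $\pi$ eventually avoids the sets $B_t$, then the call in step 1 gives the conclusion.

Otherwise $\pi$ meets some $B_t$. Splicing there gives a $D$-path $\pi'$ from time $s$, of value at most $2m$, with infinitely many Büchi transitions. If there is a last $s_j$, then $\pi'$ stays in the sets $Y_t$ after its next Büchi transition. The last call in step 3 then gives the conclusion.

Suppose finally that there are infinitely many $s_j$. Each state of $X_{s_{j+1}}$ is reached by a path that visits some $Y_u$ with $u\in(s_j,s_{j+1}]$. Replace the part of that path up to time $u$ by a witness for membership in $Y_u$. This gives a path from $X_{s_j}$ of value at most $4m$ that takes a Büchi transition, and is therefore balanced. The sets $X_{s_j}$ are nonempty, so König's lemma gives an infinite concatenation of such paths. It respects the track of step 2 and has value at most $8m\le2^{k+2}m$. This proves (∗).

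For the claim, run $P(|V|,n)$ with $D_t$ the set of states reached at time $t$ by runs of value at most $n$. Prefix the path from (∗) by such a run. This gives $N=(2^{|V|+2}+1)n$.

**The game.** For a finite word with one track, let $g$ be the least value of a path of $\mathcal A$ from an initial state that reads the word and respects the track. This function is regular. Let $\mathcal H$ be a hierarchical automaton for it.

Extend the trace game as follows. After each round, the environment writes a symbol on each of $2^{|V|}-1$ tracks. For each track it also chooses a set of transitions of $\mathcal H$ on the current letter and symbol. It wins if:

- (i) every infinite run through its sets resets infinitely often each counter that it increments infinitely often; and
- (ii) for some live track, infinitely many prefixes have an accepting run through its sets.

This game is ω-regular, so its winner is computable by Fact 2.2.

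If the environment can force $[\![\mathcal A]\!]\le n$, it writes the tracks as in the claim. On the track given by the claim, all long enough prefixes satisfy $g\le N$. They therefore satisfy $[\![\mathcal H]\!]\le m$, for some $m$ depending only on $N$. Choosing the transition sets by Fact 2.3 ensures (i) and (ii).

Conversely, suppose that the environment wins, and fix a finite-state winning strategy. The runs through its sets have uniformly bounded value. Otherwise a pair of a memory state and a state of $\mathcal H$ would repeat around a segment that increments some counter without resetting it. The controller could repeat that segment forever, contradicting (i).

By (ii), in every play some live track then has infinitely many prefixes with $g\le N'$, where $N'$ is independent of the play. König's lemma gives an infinite run of $\mathcal A$ of value at most $N'$ that respects this track. This run is accepting. ∎

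### D.1 Proof of Theorem 5.1

Let $\mathcal A$ be the automaton from Theorem 4.1. Call a run *fair* if it resets infinitely often every counter that it increments infinitely often. Let $L$ be the ω-regular language of words that have a fair accepting run.

An ω-regular language $M$ contains a word of finite cost iff it meets $L$. In one direction, runs of finite value are fair. In the other, the fair accepting runs on words of $M$ form a nonempty ω-regular language of transition sequences. It contains an ultimately periodic run. The period of this run is balanced, so its value is finite.

**Problem 1.** All runs satisfy the goal iff no word has finite cost, that is, iff $L=\emptyset$.

**Problem 2.** The outcomes of a finite-state controller form an ω-regular language. So it wins from all legal ABoxes iff its outcomes avoid $L$. By Fact 2.2, we can decide whether such a controller exists and compute one.

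**Problem 3.** Consider an ABox with a supporting forest. The *shape* of a node is its label together with the set of shapes of its children. The shape of the labeled forest is that of its root. There are finitely many shapes $s$ of height at most $d$, and a layered formula $\sigma_s$ expresses that the current shape is $s$.

Put $f_s=f_{\beta\wedge\sigma_s}$, with $\beta$ from Appendix B.1. Each $f_s$ is effectively regular by Lemma B.1. We claim that every legal ABox has a winning controller iff

> (†) for all $s$ and $n\ge1$, some controller has no outcome $w$ with $f_s(w)\le n$.

Assume (†). A legal ABox has a supporting forest of some shape $s$ and of size at most some $n\ge1$. All violating traces from it satisfy $f_s\le n$. So the controller given by (†) wins from it.

For the converse, fix $s$ and $n$. Let $\mathcal F_s^n$ be the labeled forest of shape $s$ in which every node has exactly $n$ children of each required shape. Let $A_s^n$ be its ABox. Suppose that an $\mathcal F$-history witnesses $f_s(w)\le n$.

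Working down from the root, we obtain a map $e:\mathcal F_s^n\to\mathcal F$ that preserves initial shapes and maps the children of each node onto the children of its image. At every time, give each node $v$ the label of $e(v)$. By induction on layered formulas, $v$ and $e(v)$ satisfy the same ones at all times. In particular the new history satisfies $\beta$. So $A_s^n$ is legal, and $w$ is the trace of a violating run from it.

A controller that wins from $A_s^n$ therefore avoids all words with $f_s\le n$. If there is no such word, any controller will do. This proves the claim.

Condition (†) is unchanged if $f_s$ is replaced by an equivalent function $[\![\mathcal A_s]\!]$. For fixed $n$, the condition $[\![\mathcal A_s]\!]\le n$ is ω-regular, so the trace game is determined. Hence (†) fails iff, for one of the finitely many $s$, the environment can force some bound on $[\![\mathcal A_s]\!]$. This is decidable by Lemma D.1. ∎

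## E Undecidability

### E.1 Proof of Theorem 6.1

Take an instance $(u_1,v_1),\dots,(u_p,v_p)$ of Post's correspondence problem, with nonempty words. Replace each letter $a$ by $a\#$, for a new letter $\#$. Then no concatenation of the words has two equal adjacent letters. Let $\Lambda$ be the resulting alphabet.

We use a choice KAB (Appendix B.1) with actions *skip*, *order* and *mark*. The goal is $\neg\Psi$, where

$$\Psi=\mathit{Format}\wedge\mathit{Fair}\wedge(\mathsf{FG}\,\neg\mathit{ord}\to\mathit{Unique}).$$

**The format.** *Script $j$* lists the letters of $u_j$ on side 1, followed by the letters of $v_j$ on side 2. A *round* is a symbol *start* followed by one or more scripts. At each time $i\ge1$, the service announces *start* or a position in a script. It also chooses sets $W_1,W_2,C,W\subseteq U$.

The formula $\mathit{Format}$ requires that $U\ne\emptyset$, that the announcements form an infinite sequence of rounds, and that:

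- at *start*, $W_1=W_2=U$;
- at a letter on side $t$, the set $C$ is a nonempty subset of the previous $W_t$, both $W$ and the new $W_t$ equal the previous $W_t$ minus $C$, and the set of the other side is unchanged;
- at the last step of each round, $W_1=W_2=\emptyset$.

Thus $C$ is the group assigned to the current letter, and $W$ holds the individuals still waiting on that side.

**The tests.** An *order step*, expressed by $\mathit{ord}$, is a time at which a letter is announced and the action is *order*. A *mark step*, expressed by $\mathit{mk}$, is defined in the same way. Let

$$\mathit{Fair}=\forall x.\ \mathsf{GF}(\mathit{ord}\wedge[W(x)])\to\mathsf{GF}(\mathit{ord}\wedge[C(x)]).$$

For $a\in\Lambda$, call $x$ an *$a$-witness* if

$$\mathsf{GF}(\mathit{mk}\wedge\text{the letter is }a\wedge[C(x)])\ \wedge\ \mathsf{FG}\,\neg(\mathit{mk}\wedge[W(x)]).$$

The formula $\mathit{Unique}$ says that at most one letter has a witness. All these formulas are guarded and need only one variable.

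We show that an informed controller wins from every ABox iff the instance has no solution.

**If there is a solution.** Let it spell the word $z_1\cdots z_n$, and take an ABox with $n$ individuals in $U$. The service keeps them in a list $x_1,\dots,x_n$. In every round it announces the solution, and for the $k$-th letter of either side it chooses $C=\{x_k\}$. Then $W=\{x_{k+1},\dots,x_n\}$, and $\mathit{Format}$ holds.

After each round, the service moves to the back of the list all individuals that were in $C$ at an order step of that round. The others keep their relative order. This is a latest appearance record [Gurevich and Harrington, 1982].

Suppose that $x$ is in $C$ at only finitely many order steps. From some round on, $x$ is never moved back, so its position never increases. Its position decreases after every such round in which it was in $W$ at an order step, because an earlier individual is moved behind it. This can happen only finitely often. So $\mathit{Fair}$ holds.

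If there are finitely many order steps, the list is eventually constant. A witness $x_k$ must then have the least index $k$ that is marked infinitely often, since marking a smaller index puts $x_k$ in $W$. Only the letter $z_k$ can have a witness, so $\mathit{Unique}$ holds.

Thus the service achieves $\Psi$ against every informed controller.

**If there is no solution.** We may assume that $\mathit{Format}$ holds, since otherwise the goal is satisfied. The controller numbers the individuals of $U$ as $1,\dots,n$. It maintains a coloring $\chi:U\to\Lambda$, initially arbitrary.

When a letter $a$ is announced, let $\ell=\min(C\cup W)$, and let $r=\min W$, with $r=n+1$ if $W$ is empty. The controller acts as follows.

- If $\ell\in W$, it plays *order*.
- Otherwise $\ell\in C$, and the interval $I=\{\ell,\dots,r-1\}$ is nonempty. If some element of $I$ has a color other than $a$, it plays *mark* and recolors all of $I$ with $a$.
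- In all other cases it plays *skip*.

We show that $\Psi$ fails.

*Case 1: there are infinitely many order steps.* Let $x$ be the least value that $\ell$ takes at infinitely many of them. Then $x\in W$ at infinitely many order steps. At all late enough order steps we have $\ell\ge x$. At such a step, $x\in C$ would imply $x=\ell\in W$, which is impossible because $C$ and $W$ are disjoint. So $\mathit{Fair}$ fails.

*Case 2: there are finitely many order steps and infinitely many mark steps.* Every mark step changes a color. Let $y$ be the least individual whose color changes infinitely often. Every late enough mark step changes the color of some individual $y'\ge y$, so $r>y$ at that step. Hence, eventually, no individual $x\le y$ is in $W$ at a mark step.

There are two different letters $a$ and $b$ that $y$ receives infinitely often. Whenever $y$ is recolored, we have $\ell\le y$ and $\ell\in C$. By the pigeonhole principle, some individual $x\le y$ is an $a$-witness, and some individual $x'\le y$ is a $b$-witness. So $\mathit{Unique}$ fails.

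*Case 3: there are finitely many steps of either kind.* Consider a round after the last of them, and fix a side. Its first letter has $\ell=1$, and its last has $r=n+1$. The value of $r$ at one letter is the value of $\ell$ at the next letter of that side. So the intervals $I$ partition $\{1,\dots,n\}$ from left to right. On each interval, $\chi$ is constantly the announced letter.

Adjacent letters differ, so the word spelled on this side is $\chi(1)\cdots\chi(n)$ with adjacent repetitions removed. The coloring does not change during the round, so both sides spell the same word. The round is then a solution, a contradiction. ∎

### E.2 Proof of Theorem 6.2

Both reductions extend a choice KAB by a role $\mathit{edge}$ that every action copies. The goal is the negation of a guarded formula $\Psi$ that can be satisfied iff a given machine halts.

**Functionality.** Add a role $P$, the assertion $(\mathsf{funct}\ P)$, and the effect $[\mathit{edge}(y,x)]\rightsquigarrow\{P(y,x)\}$. At every step, the service chooses exactly one $P$-successor among the $\mathit{edge}$-successors of each $y$ that has any.

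Given a two-counter machine, let $\Psi$ say that the service announces a sequence of transitions from the initial to the halting state, and that some $y$ with an $\mathit{edge}$-successor simulates it. Counter $c$ is the number of $\mathit{edge}$-successors of $y$ in $B_c$. The simulation requires that:

- both counters start at zero, and the announced test outcomes are correct;
- an increment adds the new $P$-successor to $B_c$, where it was absent;
- a decrement removes the new $P$-successor from $B_c$, where it was present;
- no other successor of $y$ enters or leaves either counter set.

These conditions are guarded by $[\mathit{edge}(y,x)]$. If $\Psi$ holds, the machine halts. If the machine halts, $\Psi$ can be satisfied on a large enough star, which has depth 2.

**Unbounded depth.** Take a deterministic Turing machine on a one-way tape that can halt only on its first cell. Write its steps as a rule that computes the next content of a cell from three adjacent contents. At each time $i\ge1$, the service gives each individual of $U$ exactly one cell content or one of the end markers $\vdash,\dashv$. Let $\Psi$ say that:

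- markers never change, and some individual carries $\vdash$;
- every individual of $U$ not carrying $\dashv$ has an $\mathit{edge}$-successor in $U$;
- at time 1, the successors of $\vdash$ carry the initial state on a blank cell, and the successors of non-markers carry a blank or $\dashv$;
- if a non-marker with content $b$ has a predecessor with content $a$ and a successor with content $c$, its next content is the one given by the rule for $(a,b,c)$;
- eventually all successors of $\vdash$ carry the halting state.

A head that moves onto a marker is lost. All conditions are temporal combinations of UCQs with at most one free variable, so $\Psi$ is guarded.

Suppose that $\Psi$ holds. Follow edges inside $U$ from an individual carrying $\vdash$, until $\dashv$ is reached or forever. The contents along this walk evolve as the tape of the machine for as long as the head is not lost, and no halting state can appear after it is lost. So the machine halts. Conversely, a halting computation can be realized on a long enough path. ∎
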